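\documentclass[11pt, a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}

\title{A sum-of-squares proof of the definiteness criterion\\for inner-iteration preconditioning\\with a symmetric splitting matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A = M - N$ be a splitting of a real symmetric matrix, possibly singular or indefinite, with $M$ symmetric and nonsingular.
Morikuni, extending a theorem of Adams, showed that $\ell$ steps of the associated stationary iteration give a positive definite preconditioner exactly when $M$ (for odd $\ell$) or $M+N$ (for even $\ell$) is positive definite.
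We give a short proof that uses no eigenvalues, matrix square roots, or law of inertia.
One sum-of-squares identity gives sufficiency, and a second application of the same identity gives necessity.
Under this criterion and in exact arithmetic, we then recover the termination at a solution of preconditioned MINRES for consistent symmetric systems and of preconditioned CG for consistent positive semidefinite systems.
The corresponding results for least squares and minimum-norm solution problems of arbitrary rank follow.

\smallskip
\noindent \textbf{Keywords:} Inner-iteration preconditioning, Sums of squares, Krylov subspace methods, Symmetric singular linear systems, Rank-deficient least squares problems.

\noindent \textbf{AMS subject classifications:} 65F08, 65F10, 65F20.
\end{abstract}

\section{Introduction.}
We are concerned with the linear system
\begin{align}
	A x = b, \qquad A = A^\T \in \R^{n \times n}, \quad b \in \Ran(A),
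	\label{eq:sys}
\end{align}
where $A$ is allowed to be singular, and $\Ran(\cdot)$ and $\Nul(\cdot)$ denote the range and the nullspace.
The standard solvers are the conjugate gradient (CG) method \cite{HS} when $A$ is positive semidefinite and the minimal residual (MINRES) method \cite{PS75} in general.
Their behavior on singular systems is analyzed in \cite{Kaa, BW, HaSu}.
Applied to normal equations, they also solve least squares and minimum-norm solution problems.

The usual theory of both methods requires a symmetric definite preconditioner.
One way to precondition is to run $\ell$ steps of the stationary iteration of a splitting $A = M - N$, with $M$ symmetric and nonsingular, inside each outer step \cite{DGR, Adams, MH13, MH15}.
For positive definite $A$, Adams \cite[Theorem~1]{Adams} showed that the resulting preconditioner is positive definite if and only if $M$ is (for odd $\ell$) or $M+N$ is (for even $\ell$).
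Morikuni \cite[Theorem~2.6]{Mor} extended this criterion to every symmetric $A$ and based on it his convergence theorems for CG, MINRES, and their least squares variants.
His proof uses three lemmas on eigenvalues, matrix square roots, and Sylvester's law of inertia, and it treats four implications separately.

In this paper, we prove the full criterion by direct matrix algebra.
The preconditioner factors as $C = QS$, where $S$ is congruent to $M$ or $M+N$, and $Q$ is a positive multiple of the identity plus a sum of squares of polynomials in $M^{-1}N$.
Multiplication by $Q$ preserves positive definiteness along the sequence
\begin{align*}
	S, \qquad QS = C, \qquad Q^2 S = Q S Q^\T.
\end{align*}
If the last matrix is positive definite, then so is the first.
Thus, all four implications come from one computation.

Several ingredients have precedents.
The factorization for even $\ell$ appears in \cite[(2.3)]{Mor}.
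Closest to our argument, Zafar, Cantoni, and Farokhi \cite[Theorem~IV.1]{ZCF} write a multistep block Jacobi preconditioner as a sum of terms $GXG^\T$.
For even $\ell$, our proof of sufficiency is theirs.
For odd $\ell$, they use the definiteness of both $M$ and $M+N$, and they do not treat necessity.
Our passage to necessity is a matrix version of the identity $1/q = q/q^2$, the classical reason why the inverse of a nonzero sum of squares in a field is a sum of squares (see, e.g., \cite{Lam}).
What we add is the use of this device for the converse, together with a decomposition for odd $\ell$ that needs only $M$ to be definite.
The theorems themselves are those of \cite{Mor}.
We do not revisit the convergence bounds or the relaxation parameter intervals given there.

Section~\ref{sec:sym} proves the criterion and the convergence theorem for \eqref{eq:sys}.
Sections~\ref{sec:ls} and \ref{sec:mn} treat least squares and minimum-norm solution problems, and Section~\ref{sec:conc} summarizes the argument.

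\section{Preconditioning for symmetric systems.} \label{sec:sym}
We write $X \succ 0$ if $X$ is symmetric and positive definite, and call $X$ definite if $X \succ 0$ or $-X \succ 0$.
All algorithms are considered in exact arithmetic.

\subsection{Methods preconditioned by inner iterations.}
Let $A = M - N$ with $M = M^\T$ nonsingular, so that $N = N^\T$, and put $H = M^{-1} N$.
Fix $\ell \geq 1$.
Starting from $z^{(0)} = 0$, the iteration $z^{(i+1)} = H z^{(i)} + M^{-1} r$ for $Az = r$ produces $z^{(\ell)} = C r$, where
\begin{align}
	C = (I + H + \dots + H^{\ell-1}) M^{-1}.
	\label{eq:C}
\end{align}
If $C \succ 0$, then CG and MINRES preconditioned by $\ell$ inner iterations are the ordinary CG and MINRES methods applied to $CAx = Cb$ in the inner product
\begin{align}
	\langle u, v \rangle = u^\T C^{-1} v.
	\label{eq:ip}
\end{align}
If $-C \succ 0$, then $-C$ is used in place of $C$, as in \cite{Mor}.

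\subsection{Definiteness of the preconditioning matrix.}
Polynomials in $H$ are understood to have real coefficients.

\begin{lemma} \label{lm:move}
Let $F$ and $G$ be polynomials in $H$, and let $X = F M^{-1}$.
Then, $X = X^\T$ and $G^2 X = G X G^\T$.
\end{lemma}
\begin{proof}
Since $H M^{-1} = M^{-1} N M^{-1} = M^{-1} H^\T$, every polynomial $P$ in $H$ satisfies $P M^{-1} = M^{-1} P^\T$.
Hence, $X^\T = M^{-1} F^\T = X$ and $G X G^\T = G F G M^{-1} = G^2 X$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2.6]{Mor}}] \label{th:def}
Let $A = M - N$ with $A$ and $M$ real symmetric and $M$ nonsingular, and let $C$ be given by \eqref{eq:C}.
Then, $C$ is symmetric, and
\begin{enumerate}
	\item for odd $\ell$, $C \succ 0$ if and only if $M \succ 0$;
	\item for even $\ell$, $C \succ 0$ if and only if $M + N \succ 0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lm:move} gives the symmetry.
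We have $C = QS$, where
\begin{align*}
	S &= M^{-1}, & Q &= \sum_{j=0}^{2k} H^j = \frac{1}{2} \Bigl[ I + (H^k)^2 + \sum_{j=0}^{k-1} (H^j + H^{j+1})^2 \Bigr] && (\ell = 2k+1), \\
	S &= (I+H) M^{-1}, & Q &= I + \sum_{j=1}^{k-1} (H^j)^2 && (\ell = 2k),
\end{align*}
and empty sums are zero.
The matrix $MSM$ equals $M$ in the first case and $M+N$ in the second, so we must show that $C \succ 0$ if and only if $S \succ 0$.

In both cases, $Q = cI + \sum_j G_j^2$ with $c > 0$ and each $G_j$ a polynomial in $H$.
For $X = S$ and for $X = C$, Lemma~\ref{lm:move} gives
\begin{align}
	QX = cX + \sum_j G_j X G_j^\T,
	\label{eq:key}
\end{align}
so that $X \succ 0$ implies $QX \succ 0$.
The lemma also gives $QC = Q^2 S = Q S Q^\T$.
Therefore,
\begin{align*}
	S \succ 0 \quad \Longrightarrow \quad C = QS \succ 0 \quad \Longrightarrow \quad Q S Q^\T = QC \succ 0 \quad \Longrightarrow \quad S \succ 0.
\end{align*}
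The last implication holds because $Q S Q^\T \succ 0$ forces $Q$ to be nonsingular.
\end{proof}

Replacing $A$, $M$, $N$ by $-A$, $-M$, $-N$ leaves $H$ unchanged and negates $C$.
Hence, the theorem also holds for negative definiteness.

\begin{remark}
The matrices $C$ and $S$ need not be congruent when neither is definite.
Take $\ell = 4$ and
\begin{align*}
	M = \begin{bmatrix} 1 & 0 \\ 0 & -1 \end{bmatrix}, \qquad N = \begin{bmatrix} 0 & \tau \\ \tau & 0 \end{bmatrix}.
\end{align*}
Then, $S$ is nonsingular and $Q = (1 - \tau^2) I$, so $C = 0$ for $\tau = 1$.
The choice $\tau = 2$ shows that $Q$ can have real eigenvalues that are not positive.
A spectral proof of necessity must therefore show that the eigenvalues of $H$ itself are real.
This follows from $C \succ 0$ and the symmetry of $HC$, a step not spelled out in \cite{Mor}.
The proof above does not need it.
\end{remark}

\subsection{Conditions for convergence.}
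In what follows, we assume that
\begin{align}
	M \text{ is definite if $\ell$ is odd}, \qquad M + N \text{ is definite if $\ell$ is even}.
	\label{eq:cond}
\end{align}
The only result that we quote is the textbook termination property for \emph{nonsingular} systems \cite{HS, PS75}:
if $T$ is a nonsingular self-adjoint operator on a real inner product space of dimension $d$, then MINRES solves $Ty = g$ without breakdown in at most $d$ steps, and so does CG if $T$ is positive definite.
We reduce to this case by restricting to the range, which is a standard device (cf.\ \cite{Kaa, BW, HaSu}).

\begin{theorem}[{cf.\ \cite[Theorems~2.7 and 2.8]{Mor}}] \label{th:conv}
Let $A = M - N$ be as in Theorem~\ref{th:def}, and assume \eqref{eq:cond}.
For every $b \in \Ran(A)$ and every initial iterate $x_0 \in \R^n$, MINRES preconditioned by $\ell$ inner iterations reaches a solution of $Ax = b$ without breakdown in at most $\rank A$ steps.
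If $A$ is positive semidefinite, the same is true of CG.
In both cases, the solution reached is the one nearest to $x_0$ in the norm induced by \eqref{eq:ip}.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:def}, $C$ is definite, and after the change of sign we may take $C \succ 0$.
Equip $V = \Ran(CA)$, which has dimension $\rank A$, with the inner product \eqref{eq:ip}, and let $T \colon V \to V$ be the restriction of $CA$.
The identity
\begin{align*}
	\langle CAw, u \rangle = w^\T A u \qquad (u, w \in \R^n)
\end{align*}
shows that $T$ is self-adjoint and that $V$ is orthogonal to $\Nul(A) = \Nul(CA)$.
Hence, $T$ is nonsingular.
If $A$ is positive semidefinite, then the same identity shows that $T$ is positive semidefinite, and thus positive definite.

Since $b \in \Ran(A)$, the vector $g = C(b - A x_0)$ lies in $V$, and so does every Krylov subspace generated from it by $CA$.
The preconditioned iterates are therefore $x_0 + y_i$, where $y_i$ are the ordinary MINRES or CG iterates for $Ty = g$ on $V$ with $y_0 = 0$.
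They reach $y = T^{-1} g$ without breakdown in at most $\dim V$ steps, and $CAy = g$ means that $A(x_0 + y) = b$.
Finally, $y$ is orthogonal to $\Nul(A)$, so $x_0 + y$ is the solution nearest to $x_0$.
\end{proof}

\section{Least squares problems.} \label{sec:ls}
Let $B \in \R^{m \times n}$ have any shape and rank.
The minimizers of $\| f - Bx \|_2$ are the solutions of $B^\T B x = B^\T f$.
With a given preconditioner, CGLS \cite{HS} and LSQR \cite{PS82} generate the CG iterates for this system, and LSMR \cite{FS} generates the MINRES iterates.

\begin{theorem}[{\cite[Theorem~3.1]{Mor}}]
Let $B^\T B = M - N$ with $M$ symmetric and nonsingular, and assume \eqref{eq:cond}.
For every $f \in \R^m$ and every $x_0 \in \R^n$, CGLS, LSQR, and LSMR preconditioned by $\ell$ inner iterations reach a minimizer of $\| f - Bx \|_2$.
\end{theorem}
\begin{proof}
The matrix $B^\T B$ is positive semidefinite, and $B^\T f \in \Ran(B^\T) = \Ran(B^\T B)$.
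Apply Theorem~\ref{th:conv}.
\end{proof}

\section{Minimum-norm solution problems.} \label{sec:mn}
Now let $f \in \Ran(B)$, and seek the solution of $Bx = f$ of least Euclidean norm.
For $x_0 = B^\T u_0$, the iterates of CGNE \cite{Craig} and MRNE \cite{MH15} are $x_i = B^\T u_i$, where $u_i$ are, respectively, the CG and MINRES iterates for $B B^\T u = f$.

\begin{theorem}[{\cite[Theorem~4.1]{Mor}}]
Let $B B^\T = M - N$ with $M$ symmetric and nonsingular, and assume \eqref{eq:cond}.
For every $f \in \Ran(B)$ and every $x_0 \in \Ran(B^\T)$, CGNE and MRNE preconditioned by $\ell$ inner iterations reach the minimum-norm solution of $Bx = f$.
\end{theorem}
\begin{proof}
The matrix $B B^\T$ is positive semidefinite, and $f \in \Ran(B) = \Ran(B B^\T)$.
By Theorem~\ref{th:conv}, the iterates $u_i$ reach a vector $u$ with $B B^\T u = f$.
Then, $x = B^\T u$ solves $Bx = f$ and is orthogonal to $\Nul(B)$ in the Euclidean inner product, so it has the least norm.
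\end{proof}

\begin{remark}
In the statement of \cite[Theorem~4.1]{Mor}, the condition on $x_0$ is printed without the transpose.
The condition above is the one used in the discussion following that theorem.
\end{remark}

\section{Conclusions.} \label{sec:conc}
For a symmetric matrix with a symmetric nonsingular splitting matrix, the definiteness criterion of Adams and Morikuni follows from the identity \eqref{eq:key}.
Applied to $S$, the identity gives sufficiency, and applied to $C$, it gives necessity.
Under the criterion, the convergence theorems for consistent singular systems, least squares problems, and minimum-norm solution problems reduce to the classical nonsingular case on $\Ran(CA)$.

\end{document}
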